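# The Critical Period of Periodic Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL), periodic regularized Q-learning (PRQ) stabilizes linear function approximation by combining a ridge penalty $\eta$ with a target that is frozen for $K$ steps of size $\alpha$. It is known to converge for long periods when the regularized projection satisfies $\gamma\|\Gamma_\eta\|_\infty<1$. We ask how long the period has to be under this condition, and find a phase transition at $\|\Gamma_\eta\|_\infty=1$. Over all problems with $\|\Gamma_\eta\|_\infty\le\nu$, the critical value of $\alpha\eta K$ stays bounded as $\eta\to0$ if $\nu<1$. It is asymptotic to $\frac12\log\log(1/\eta)$ if $\nu=1$. It has order $\log(1/\eta)$ if $\nu>1$, with a coefficient asymptotic to $\nu-1$ as $\nu\downarrow1$. The upper bounds do not depend on the number of states or features. For every period below our lower bounds, including $K=1$, we construct a two-action problem that satisfies the contraction condition and on which PRQ diverges.

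## 1 Introduction

Q-learning with linear function approximation can diverge, and two common remedies are a ridge penalty and a periodically updated target. Yang, Lim and Lee (2026) combine them in PRQ. Their analysis assumes that the regularized projection $\Gamma_\eta$ satisfies $\gamma\|\Gamma_\eta\|_\infty<1$. Regularized projected value iteration is then a contraction, and each period of PRQ approximates one of its steps by gradient descent. To make the outer loop contract, their i.i.d. proof requires
$$
K\ \ge\ \frac{2}{\alpha\mu_\eta}\log\frac{128\,(1+\gamma^2\|\Gamma_\eta\|_\infty^2)}{\mu_\eta\,(1-\gamma^2\|\Gamma_\eta\|_\infty^2)^2},\qquad \mu_\eta=\lambda_{\min}(\Phi^\top D\Phi)+\eta .
$$
For ill-conditioned features $\mu_\eta\approx\eta$, and the requirement becomes $\alpha\eta K\gtrsim2\log(1/\eta)$.

The logarithm appears because the inner loop contracts in a Euclidean norm while the outer loop contracts in the maximum norm. The proof does not show whether the algorithm really pays for this mismatch, or whether it needs a long period at all once the contraction condition holds. We determine how long the period must be. The answer depends on whether $\|\Gamma_\eta\|_\infty$ is below, equal to or above $1$, a value that plays no special role in the contraction condition.

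### 1.1 Related works

**Regularization.** Zhang et al. (2021) combine a ridge penalty with a target network and projections. Lim and Lee (2024) study $\Gamma_\eta$, the condition $\gamma\|\Gamma_\eta\|_\infty<1$, and the algorithm RegQ, which is PRQ with $K=1$. Lim and Lee (2025) and Lee and Lim (2026) give examples in which projected value iteration converges but Q-learning does not. Yang et al. (2026) observe such a separation between PRQ and RegQ numerically.

**Length of the target period.** Convergence for long enough periods was proved under various hypotheses by Chen et al. (2023), Fellows et al. (2023) and Che et al. (2024). Lee (2026) proves it under a joint spectral radius condition, and notes that intermediate periods need not behave like either endpoint. Lee and He (2020) and Weissmann et al. (2026) study how the period affects sample complexity in the tabular case. To our knowledge, no lower bound on the period was known under the condition $\gamma\|\Gamma_\eta\|_\infty<1$.

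**Tools.** We use the sector inequality of Liskevich and Perelmuter (1995), in the form without positivity due to Kriegler (2011). The matrix exponential that we estimate is of the kind studied in the inverse generator problem (deLaubenfels, 1988; Gomilko et al., 2007). The exponent $1/4$ in our estimates comes from Fejér's asymptotics for Laguerre polynomials (Szegő, 1975; see also Newman and Shapiro, 1962). The counterexamples use nonnormal Toeplitz matrices (Reichel and Trefethen, 1992) and the conformal mapping approach to gain margins (Tannenbaum, 1980). We prove the versions that we need.

### 1.2 Contributions

1. We give nonasymptotic, dimension-free sufficient conditions on the period. They replace $2\log(1/\eta)$ by about $\frac12\log\log(1/\eta)$ when $\|\Gamma_\eta\|_\infty\le1$, and by about $\min\{\nu-1,\frac12\}\log(1/\eta)$ when $\|\Gamma_\eta\|_\infty\le\nu$ with $\nu>1$.
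2. We prove lower bounds that apply to every shorter period and every admissible step size. The leading constants match at $\nu=1$, and they match asymptotically as $\nu\to1$ from either side.
3. We extend the sufficient conditions to i.i.d. and Markovian observations with small step sizes, and the lower bounds to i.i.d. observations.

## 2 Preliminaries and notations

**Markov decision process.** We consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,\gamma,\mathcal P,r)$ with $\gamma\in(0,1)$. Its Bellman operator
$$(\mathcal TQ)(s,a)=\sum_{s'}\mathcal P(s'\mid s,a)\big(r(s,a,s')+\gamma\max_{a'}Q(s',a')\big)$$
is $\gamma$-Lipschitz in the maximum norm.

**Notations.** The sampling distribution on state-action pairs is $d$, and $D=\operatorname{diag}(d)$. The feature matrix $\Phi$ has rows $\phi(s,a)^\top$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a complex vector, $\|x\|_{p,D}=(\sum_id_i|x_i|^p)^{1/p}\le\|x\|_\infty$. We write
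$$\ell=\log(1/\eta),\qquad u=\alpha\eta K .$$

**Assumption 2.1.** The distribution $d$ is positive, $\Phi$ has full column rank, and $\|\Phi\|_\infty\le1$. Moreover, $0<\eta\le e^{-2}$ and $0<\alpha\le1/(1+\eta)$.

The conditions on $\Phi$ are those of Yang et al. (2026). Our upper bounds use the norm condition only through its consequence $\|\phi(s,a)\|_2\le1$.

### 2.1 Safe periods

Given an observation $(s,a,s')$, PRQ performs the update
$$
\theta_{t,k+1}=\theta_{t,k}+\alpha\Big[\big(r(s,a,s')+\gamma\max_{a'}\phi(s',a')^\top\theta_{t,0}-\phi(s,a)^\top\theta_{t,k}\big)\phi(s,a)-\eta\theta_{t,k}\Big]\tag{1}
$$
for $0\le k<K$, and then sets $\theta_{t+1,0}=\theta_{t,K}$. We abbreviate $\theta_t=\theta_{t,0}$. *Model-based* PRQ replaces the bracket by its mean,
$$\Phi^\top D\,\mathcal T\Phi\theta_{t,0}-(\Phi^\top D\Phi+\eta I)\theta_{t,k}.$$
The regularized projection is
$$\Gamma_\eta=\Phi(\Phi^\top D\Phi+\eta I)^{-1}\Phi^\top D .$$
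If $\gamma\|\Gamma_\eta\|_\infty<1$, then $\Phi\theta=\Gamma_\eta\mathcal T\Phi\theta$ has a unique solution $\theta^*_\eta$.

**Definition 2.2.** Fix $\gamma,\eta,\alpha$ and $0<\nu<1/\gamma$. Let $\mathcal C(\eta,\nu)$ be the class of all triples (MDP, $d$, $\Phi$), of any size, that satisfy Assumption 2.1 and $\|\Gamma_\eta\|_\infty\le\nu$. A period $K$ is *safe* if model-based PRQ converges to $\theta^*_\eta$ from every initial point on every problem in this class. Let $K_-$ be the least safe period. Let $K_+$ be the least $K$ such that all periods $\ge K$ are safe.

**Remark 2.3.** The spectral radius of $\Gamma_\eta$ is $\lambda/(\lambda+\eta)$, where $\lambda=\lambda_{\max}(\Phi^\top D\Phi)$. For weak regularization, the contraction condition therefore confines $\|\Gamma_\eta\|_\infty$ to $[1-o(1),1/\gamma)$. Values of $\nu$ near $1$ are thus the relevant ones when $\gamma$ is near $1$.

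## 3 Regularized projection operator

The matrix $\Gamma_\eta$ determines the whole inner loop as well as its limit. Put
$$W=I+\eta^{-1}\Phi\Phi^\top D,\qquad B=W^{-1}=I-\Gamma_\eta .$$
The matrix $W$ is self-adjoint for the inner product weighted by $D$, and its spectrum lies in $[1,1+1/\eta]$. Since $\eta W\Gamma_\eta=\Phi\Phi^\top D$, the model-based iterates $Q_t=\Phi\theta_t$ satisfy
$$
Q_{t+1}=EQ_t+(I-E)\Gamma_\eta\mathcal TQ_t,\qquad E=(I-\alpha\eta W)^K .\tag{2}
$$
We measure the error left by an unfinished inner loop by the *residual*
$$N(u)=\|\Gamma_\eta e^{-uW}\|_\infty .$$

**Lemma 3.1.** Suppose $\|\Gamma_\eta\|_\infty\le\nu$, and let $\bar\nu=\max\{\nu,1\}$.

(a) $\|\Gamma_\eta x\|_\infty\le\bar\nu\,\eta^{-1/p}\|x\|_{p,D}$ for all $p\ge1$.

(b) $N(u)\le\bar\nu\,\eta^{-1/2}e^{-u}$.

(c) If $u=\alpha\eta K\ge2$, then $\sum_{j\ge1}\|\Gamma_\eta(E^j-e^{-juW})\|_\infty\le\bar\nu e^{-u/2}$.

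Part (b) is the usual passage through the Euclidean norm, and it costs a factor $\eta^{-1/2}$. By part (a), passing through a larger $p$ costs less. The next lemma makes this possible.

**Lemma 3.2.** Suppose $\|\Gamma_\eta\|_\infty\le1+\beta$ with $\beta\ge0$. Let $p\ge2$, $\tau>(1-2/p)\beta$ and $z=\tau(1\pm i\sqrt{p-1})$. Then
$$\|\Gamma_\eta(zI-B)^{-1}\|_\infty\le\frac{(1+\beta)\,\eta^{-1/p}}{\tau-(1-2/p)\beta}.$$

**Proposition 3.3.** There is an absolute constant $C$ such that the following hold for $u\ge1$.

(a) If $\|\Gamma_\eta\|_\infty\le\nu<1$, then $N(u)\le Cu^2(1-\nu)^{-1/4}e^{-u/2}$.

(b) If $\|\Gamma_\eta\|_\infty\le1$, then $N(u)\le Cu^3\ell^{1/4}e^{-u/2}+\ell^{1/2}e^{-u}$.

(c) If $\|\Gamma_\eta\|_\infty\le1+\beta$ with $0<\beta\le\frac12$, and $u\ge\beta\ell$, then $N(u)\le C\beta^{-2}e^{-(u-\beta\ell)/8}$.

The proofs are given in Appendix C. Part (b) uses Lemma 3.2 with $p=\ell$. Part (c) uses it with a value of $p$ that varies along a contour.

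## 4 Main theoretical result

We first reduce convergence to a bound on the residual. We then determine the critical period in the model-based setting, and finally turn to sampled updates.

### 4.1 Outer loop decomposition

**Proposition 4.1.** Consider a problem in $\mathcal C(\eta,\nu)$, and suppose that $u\ge2$ and
$$
2\gamma\sum_{j\ge1}N(ju)+2e^{-u/2}<1-\gamma\nu .\tag{3}
$$
Then model-based PRQ converges geometrically to $\theta^*_\eta$ from every initial point.

The proof is a small-gain argument and is given in Appendix D.

### 4.2 Model-based setting

**Theorem 4.2 (Sufficient period).** Let $\Delta=1-\gamma\nu$. There is an absolute constant $C$ such that $K$ is safe whenever $u=\alpha\eta K\ge2$ and one of the following holds:

(a) $\nu\le1$ and $u\ge\frac12\log\min\{\ell,\frac1{1-\nu}\}+6\log u+2\log(C/\Delta)$, where $1/0=\infty$;

(b) $1<\nu\le\frac32$ and $u\ge(\nu-1)\ell+8\log(C\ell^2/\Delta)$;

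(c) $u\ge\frac12\ell+2\log(C/\Delta)$.

The leading terms in (a) and (b) cannot be improved near $\nu=1$. Define
$$
u_*(\eta,\nu)=\begin{cases}\frac12\log\frac1{1-\nu},&\nu<1,\\[2pt] \frac12\log\log\frac1\eta,&\nu=1,\\[2pt] (\nu-1)\log\frac1\eta,&\nu>1.\end{cases}
$$

**Theorem 4.3 (Necessary period).** Let $\gamma,\varepsilon\in(0,1)$. There are numbers $\nu_-(\gamma,\varepsilon)<1<\nu_+(\varepsilon)$ with the following property. Suppose that $\nu_-<\nu<\min\{\nu_+,1/\gamma\}$, and that $\eta$ is small enough in terms of $\gamma,\varepsilon,\nu$. Then, for every $\alpha\in(0,1/(1+\eta)]$ and every $K\ge1$ with
$$\alpha\eta K\le(1-\varepsilon)\,u_*(\eta,\nu),$$
there is a problem in $\mathcal C(\eta,\nu)$ on which model-based PRQ diverges exponentially from every initial point outside a proper subspace.

This problem has two actions, zero rewards, $O(\ell)$ states and features, and $\mu_\eta\le2\eta$. Its sampling distribution is the stationary distribution of a behavior policy.

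The proofs are deferred to Appendices D and E. Together they answer the question of the introduction.

**Corollary 4.4 (Critical period).** Fix $\gamma$ and $\nu<1/\gamma$. Let $\eta\to0$, with any step sizes $\alpha=\alpha(\eta)$ allowed by Assumption 2.1. Let $K_*$ be either $K_-$ or $K_+$.

(a) If $\nu<1$, then $\alpha\eta K_*$ stays bounded. Its lower and upper limits are both $(\frac12+o(1))\log\frac1{1-\nu}$ as $\nu\uparrow1$.

(b) If $\nu=1$, then
$$K_*=(1+o(1))\,\frac{\log\log(1/\eta)}{2\alpha\eta}.$$

(c) If $\nu>1$, then
$$c(\nu)\le\liminf\frac{\alpha\eta K_*}{\log(1/\eta)}\le\limsup\frac{\alpha\eta K_*}{\log(1/\eta)}\le\min\{\nu-1,\tfrac12\}.$$
Here $c(\nu)>0$ does not depend on $\gamma$, and $c(\nu)/(\nu-1)\to1$ as $\nu\downarrow1$.

*Proof.* Theorem 4.2 bounds $K_+$ from above, Theorem 4.3 bounds $K_-$ from below, and $K_-\le K_+$. The classes $\mathcal C(\eta,\nu)$ increase with $\nu$, so a lower bound for $\nu$ slightly above $1$ also holds for larger $\nu$. ∎

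Table 1 compares these results with the earlier requirement. For $\nu>1$, the order $\log(1/\mu_\eta)/(\alpha\mu_\eta)$ of Yang et al. (2026) is optimal, but the coefficient $2$ can be lowered to $\nu-1<(1-\gamma)/\gamma$ in the worst case $\mu_\eta\approx\eta$. For $\nu\le1$, the logarithm is not needed. Our bounds use only $\eta,\nu,\gamma$, so a bound in terms of $\mu_\eta$ can still be smaller on a well-conditioned problem.

**Table 1.** Leading-order conditions on $\alpha\eta K$ as $\eta\to0$, for arbitrarily conditioned features.

| | Norm bound | Sufficient | Necessary |
|---|---|---|---|
| Yang et al. (2026) | $\nu<1/\gamma$ | $2\log\frac1\eta$ | not studied |
| This work | $\nu<1$ | bounded; $\sim\frac12\log\frac1{1-\nu}$ as $\nu\uparrow1$ | same as $\nu\uparrow1$ |
| This work | $\nu=1$ | $\frac12\log\log\frac1\eta$ | same |
| This work | $1<\nu<1/\gamma$ | $\min\{\nu-1,\frac12\}\log\frac1\eta$ | same order; same constant as $\nu\downarrow1$ |

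### 4.3 i.i.d. and Markovian observation models

In the i.i.d. model, each pair $(s,a)$ is drawn independently from $d$. In the Markovian model, observations follow a fixed behavior policy whose chain is irreducible with stationary distribution $d$.

**Theorem 4.5.** (a) Fix a problem in $\mathcal C(\eta,\nu)$ and a number $u\ge2$ that satisfies one of the conditions of Theorem 4.2. Run (1) with $\alpha=u/(\eta K)$ under either model. There are $C'$, $K_0$ and $\lambda<1$, independent of $K$, $t$ and $\theta_0$, such that for $K\ge K_0$,
$$\mathbb E\|\Phi(\theta_t-\theta^*_\eta)\|_\infty^2\le C'\lambda^t\|\Phi(\theta_0-\theta^*_\eta)\|_\infty^2+C'/K .$$

(b) On the problems of Theorem 4.3, under the i.i.d. model, $\mathbb E\|\theta_t\|_2$ grows exponentially for every $\theta_0$ outside a proper subspace.

The proof is given in Appendix F. The constants in (a) depend on the problem. Higher accuracy requires a smaller step size, but no larger value of $\alpha\eta K$.

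## 5 Counterexamples

Theorem 4.3 is proved with one family of problems. Its regularized projection behaves like a biased random walk on a path whose first vertex is rarely sampled. The transitions feed the value at that vertex back into all targets.

**Example 5.1.** Take $n\ge2$, $0<\rho<1$, $\kappa>\rho$ and $\sigma\in[-1,1]^n$. Let $Z$ be the $n\times n$ shift matrix, with $Z_{j,j+1}=1$. Let $w$ be the probability vector with $w_j\propto(\kappa/\rho)^{2j}$, and let $D_0=\operatorname{diag}(w)$. Define
$$S=\frac{\rho}{(1+\rho)^2}(2I+Z+Z^\top),\qquad \Psi=\sqrt\eta\,D_0^{-1/2}\big(S(I-S)^{-1}\big)^{1/2},$$
and write $\psi_j^\top$ for the rows of $\Psi$.

- The states are the triples $(j,x,y)$ with $2\le j\le n$ and $x,y\in\{\pm1\}$. All rewards are zero.
- Action 1 has feature $x\psi_j$, and action 2 has feature $y\psi_1$. A pair with feature $\omega\psi_i$ is said to have *label* $(i,\omega)$.
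- From a pair with label $(i,\omega)$, the next state $(j',x',y')$ has independent coordinates, with $\Pr(j'=j)=w_j/(1-w_1)$, $\mathbb Ex'=0$ and $\mathbb Ey'=\omega\sigma_i$.
- The behavior policy takes action 2 with probability $w_1$, and $d$ is its stationary distribution.

We use the abbreviations
$$m=\frac{1+\rho}{1-\rho},\qquad \lambda_\rho=\frac{1+\rho^2}{2(1-\rho)^2},\qquad \nu(\kappa,\rho)=1+\frac{(\kappa-1)(\kappa-\rho^2)}{\kappa(1+\rho)^2},$$
$$\Gamma_0=D_0^{-1/2}SD_0^{1/2},\qquad W_0=(I-\Gamma_0)^{-1},\qquad E_0=(I-\alpha\eta W_0)^K .$$
The matrices $\Gamma_0$ and $W_0$ do not depend on $\eta$ or $\sigma$.

**Lemma 5.2.** Suppose that
$$\eta\,m^2n^2(\kappa/\rho)^{2n}\le1 .\tag{4}$$
Then the behavior chain is irreducible, $d$ and $\Phi$ satisfy Assumption 2.1, $\mu_\eta\le2\eta$, and $\|\Gamma_\eta\|_\infty=\|\Gamma_0\|_\infty\le\nu(\kappa,\rho)$. The map $\theta\mapsto\Phi^\top D\mathcal T\Phi\theta$ is linear. In the coordinates $q=\Psi\theta$, model-based PRQ is $q_{t+1}=M_\sigma q_t$, where
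$$M_\sigma=E_0+\tfrac\gamma2(I-E_0)\Gamma_0\,\sigma e_1^\top .$$

It remains to make the spectral radius of $M_\sigma$ exceed $1$. One choice of parameters does so for all short periods.

**Lemma 5.3.** There are $u_1>0$ and parameters $(n,\rho,\kappa,\sigma)$, depending only on $\gamma$, such that $\nu(\kappa,\rho)<1$ and $M_\sigma$ has spectral radius greater than $1$ whenever $\alpha\eta K\le u_1$.

For longer periods we use two opposing estimates.

**Lemma 5.4.** Suppose that (4) holds, that $\nu(\kappa,\rho)\le1/\gamma$, and that $M_\sigma$ has spectral radius at most $1$ for every $\sigma\in[-1,1]^n$. Then $\|e_1^\top\Gamma_0E_0^j\|_1\le12j^2/\gamma$ for all $j\ge1$.

**Lemma 5.5.** For $\rho\in(0,1)$ and $\delta\in(0,\frac14)$ there are $c_0\in(0,1)$ and $n_0$ such that, for all $\kappa>\rho$, $n\ge n_0$ and $1\le u\le c_0n$,
$$\|e_1^\top\Gamma_0e^{-uW_0}\|_1\ge c_0\min\{\kappa^{(1-3\delta)n},\kappa^n\}\,(n/u)^{1/4}e^{-\lambda_\rho u}.$$

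Condition (4) allows $n$ of order $\ell$. At $\kappa=1$, the factor $n^{1/4}$ produces the double logarithm. For $\kappa>1$, the exponential factor produces the single logarithm.

## 6 Conclusion

We determined how long the period of PRQ must be under the contraction condition on the regularized projection. In units of $1/(\alpha\eta)$, it is bounded, doubly logarithmic or logarithmic in $1/\eta$, according as the bound on $\|\Gamma_\eta\|_\infty$ is below, equal to or above $1$. The leading constant is exact at $1$ and asymptotically exact on both sides. We have not determined it for fixed $\nu\ne1$.

# Appendices

## A Notations and organization

We write $\Gamma=\Gamma_\eta$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated, and $\asymp$ means equality up to such constants. For a row vector, $\|\cdot\|_1$ is the sum of the absolute entries.

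Appendix B contains two auxiliary lemmas, and Appendix C proves the results of Section 3. Appendices D and E prove the upper and lower bounds on the period. Appendix F treats sampling.

## B Auxiliary preliminaries

### B.1 Laguerre coefficients

For $v\ge1$ and $|\zeta|<1$, define
$$\chi_v(\zeta)=\exp\Big(-\frac v2\cdot\frac{1+\zeta}{1-\zeta}\Big)=\sum_{j\ge0}a_j\zeta^j .$$
This function is bounded by $1$, and its boundary values have modulus $1$ except at $\zeta=1$. Hence $\sum_ja_j^2=1$. We need a version of Fejér's estimate that is uniform in $v$.

**Lemma B.1.** (a) For all $j\ge0$, we have $|a_j|\le Cv^2(j+1)^{-3/4}$ and $|a_{j+1}-a_j|\le Cv^2(j+1)^{-5/4}$.

(b) If $0<\delta\le1$ and $J\ge\max\{5v,C\delta^{-2}\}$ is an integer, then $\sum_{J\le j\le(1+\delta)J}|a_j|\ge c\,\delta\,(J/v)^{1/4}$.

*Proof.* Let $b_j=a_0+\dots+a_j$, $b_{-1}=0$ and $f_j=ja_j$. The equation $(1-\zeta)\chi_v'=-v\chi_v/(1-\zeta)$ gives $f_{j+1}=f_j-vb_j$. Define
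$$H_j=f_jf_{j+1}+vjb_j^2,\qquad X_j=f_jb_{j-1},\qquad Y_j=H_j+\tfrac12X_j,\qquad \mathcal E_j=f_j^2+vjb_j^2 .$$
The recurrence gives
$$H_{j+1}=f_{j+1}^2+v(j+1)b_{j+1}b_j=f_jf_{j+1}+v(j+1)b_j^2=H_j+vb_j^2 .$$
It also gives the first of the following identities, and the second then follows:
$$X_{j+1}-X_j=ja_j^2-vb_j^2,\qquad Y_{j+1}-Y_j=\tfrac12(ja_j^2+vb_j^2).\tag{5}$$
Note that $Y_0=0$.

For $j\ge1$ we have $Y_j-\mathcal E_j=(\frac12-v)f_jb_j-f_j^2/(2j)$ and $|f_jb_j|\le\mathcal E_j/(2\sqrt{vj})$. Therefore
$$|Y_j-\mathcal E_j|\le\sqrt{v/j}\;\mathcal E_j,\qquad |X_j|\le2j^{-1/2}\mathcal E_j .$$
Let $j_0=\lceil4v\rceil\le5v$. Since $Y_{j+1}-Y_j=\mathcal E_j/(2j)$, for $j\ge j_0$ we get
$$\log(Y_{j+1}/Y_j)=\frac1{2j}+O(\sqrt v\,j^{-3/2}).$$
The errors have a bounded sum over $j\ge j_0$, so
$$\mathcal E_j\asymp Y_j\asymp Y_{j_0}\sqrt{j/v}\qquad(j\ge j_0).\tag{6}$$
From $a_j^2\le1$, $b_j^2\le j+1$ and (5), we obtain $Y_{j_0}\le Cv^3$. In the other direction,
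$$1=\sum_ja_j^2\le2Y_{j_0}+\sum_{j\ge j_0}\mathcal E_j/j^2\le CY_{j_0}.$$

(a) For $j\ge j_0$, (6) gives $|a_j|\le Cv^{5/4}j^{-3/4}$ and $v|b_j|\le Cv^{7/4}j^{-1/4}$. Both claims follow, because $(j+1)(a_{j+1}-a_j)=-a_j-vb_j$. For $j<j_0$ they follow from $|a_j|\le1$.

(b) Let $J'=\lfloor(1+\delta)J\rfloor+1$. By (5) and (6),
$$\sum_{J\le j<J'}ja_j^2=Y_{J'}-Y_J+\tfrac12(X_{J'}-X_J)\ge(c\delta-CJ^{-1/2})Y_J\ge\tfrac12c\delta Y_J .$$
In this range $|ja_j|\le C\sqrt{Y_J}$. Hence $\sum_{J\le j<J'}|a_j|\ge c\delta\sqrt{Y_J}\ge c\delta(J/v)^{1/4}$. ∎

### B.2 A convolution inequality

**Lemma B.2.** Let $A_0,A_1,h_j\ge0$ and $0<\lambda<1$, and suppose $\bar h=\sum_{j\ge0}h_j\lambda^{-j-1}<1$. If
$$x_t\le A_0\lambda^t+A_1+\sum_{j<t}h_jx_{t-1-j}\qquad(t\ge0),$$
then $x_t\le(A_0\lambda^t+A_1)/(1-\bar h)$.

*Proof.* By induction, the sum is at most $\bar h(A_0\lambda^t+A_1)/(1-\bar h)$. ∎

If $h_j$ decays exponentially and $\sum_jh_j<1$, then $\bar h<1$ for every $\lambda$ close enough to $1$.

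## C Proofs for the regularized projection

### C.1 Proof of Lemma 3.1

The entries $\Gamma_{ij}=\phi_i^\top(\Phi^\top D\Phi+\eta I)^{-1}\phi_j\,d_j$ satisfy $|\Gamma_{ij}|\le d_j/\eta$. By Hölder's inequality,
$$|(\Gamma x)_i|\le\Big(\sum_j|\Gamma_{ij}|\Big)^{1-1/p}\Big(\sum_j|\Gamma_{ij}||x_j|^p\Big)^{1/p}\le\bar\nu\eta^{-1/p}\|x\|_{p,D}.$$
This is (a). Taking $p=2$ and using the spectral theorem, we get
$$\|\Gamma F(W)\|_\infty\le\bar\nu\eta^{-1/2}\max_{1\le w\le1+1/\eta}|F(w)|\tag{7}$$
for continuous $F$. This gives (b).

For $0\le x\le K$ we have $1\ge e^x(1-x/K)^K\ge(1-x^2/K^2)^K\ge1-x^2/K$. We may take $x=uw$, because $\alpha\eta w\le1$. For $u\ge2$ this yields
$$|(1-\alpha\eta w)^K-e^{-uw}|\le\alpha\eta\,uw^2e^{-uw}\le\eta\,ue^{-u}.$$
Apply this with $jK$ in place of $K$ and use (7). Part (c) follows, since $\sum_{j\ge1}jue^{-ju}=ue^{-u}/(1-e^{-u})^2\le e^{-u/2}$ for $u\ge2$. ∎

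### C.2 Proof of Lemma 3.2

Let $\Sigma$ be the closed sector about the positive real axis with half-angle $\vartheta$, where $\sin\vartheta=1-2/p$ and $\cos\vartheta=2\sqrt{p-1}/p$. It is a convex cone.

Put $g(y)=y|y|^{p-2}$ for $y\in\mathbb C$. At $y\neq0$, the derivative of $g$ in direction $h$ is $|y|^{p-2}\big(\frac p2h+\frac{p-2}2(y/\bar y)\bar h\big)$. Its conjugate times $h$ has the form
$$|y|^{p-2}|h|^2\big(\tfrac p2+\tfrac{p-2}2e^{i\xi}\big),\qquad \xi\in\mathbb R,$$
and so lies in $\Sigma$. Integrating along a segment gives $(y-y')\overline{(g(y)-g(y'))}\in\Sigma$ for all $y,y'\in\mathbb C$.

Let $s_{ij}$ be the sign of $\Gamma_{ij}$. Since $d_i\Gamma_{ij}=d_j\Gamma_{ji}$,
$$
\begin{aligned}
\sum_id_i\big((B+\beta I)x\big)_i\overline{g(x_i)}
={}&\sum_id_i\Big(1+\beta-\sum_j|\Gamma_{ij}|\Big)|x_i|^p\\
&+\frac12\sum_{i,j}d_i|\Gamma_{ij}|\,(x_i-s_{ij}x_j)\overline{\big(g(x_i)-g(s_{ij}x_j)\big)} .
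\end{aligned}
$$
Every term on the right lies in $\Sigma$, and therefore so does the left side.

Now let $\|x\|_{p,D}=1$, and pair $(zI-B)x$ with the vector $(g(x_i))_i$. Hölder's inequality gives
$$\|(zI-B)x\|_{p,D}\ge\operatorname{dist}(z+\beta,\Sigma)\ge|\operatorname{Im}z|\cos\vartheta-(\tau+\beta)\sin\vartheta=\tau-(1-2/p)\beta .$$
Combining this with Lemma 3.1(a) proves the claim. ∎

### C.3 Proof of Proposition 3.3

The spectral radius of $\Gamma$ is below $1$, and $e^{-u/(1-\zeta)}=e^{-u/2}\chi_u(\zeta)$. Hence
$$e^{-uW}=e^{-u/2}\sum_{j\ge0}a_j\Gamma^j,\tag{8}$$
where the $a_j$ are the coefficients of $\chi_u$. Note also that the point $z$ of Lemma 3.2 satisfies $|z|=\tau\sqrt p$ and $\operatorname{Re}(1/z)=1/(\tau p)$.

**(a)** Use (8), Lemma B.1(a), and $\sum_j(j+1)^{-3/4}\nu^j\le C(1-\nu)^{-1/4}$.

**(b)** Let $\Lambda=e\sqrt\ell$, $k=\lceil u\rceil$ and $V=(I+\Lambda B)^{-1}$. A Neumann series shows that $\|V\|_\infty\le1$. We split
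$$\Gamma e^{-uW}=\Gamma e^{-uW}(I-V^k)+\Gamma e^{-uW}V^k .$$

For the first term, we have $\|I-V^k\|_\infty\le2$ and $I-V^k=\Lambda(I-\Gamma)(V+\dots+V^k)$. Let $J=\lceil\ell\rceil$. Use the norm bound for the terms $j<J$ of (8), and the factorization for the others. By Lemma B.1(a),
$$
\begin{aligned}
e^{u/2}\|\Gamma e^{-uW}(I-V^k)\|_\infty&\le2\sum_{j<J}|a_j|+k\Lambda\Big(|a_J|+\sum_{j\ge J}|a_{j+1}-a_j|\Big)\\
&\le Cu^2\big(J^{1/4}+k\Lambda J^{-1/4}\big)\le Cu^3\ell^{1/4}.
\end{aligned}
$$

For the second term, $e^{-uW}V^k=F(B)$ with $F(z)=e^{-u/z}(1+\Lambda z)^{-k}$. This function is bounded and holomorphic in the right half-plane, and it is $O(1/|z|)$ at infinity. The spectrum of $B$ lies in $(0,1]$. Cauchy's formula therefore holds on the two rays $z=\tau(1\pm i\sqrt{\ell-1})$, $\tau>0$.

Apply Lemma 3.2 with $\beta=0$ and $p=\ell$, so that $\eta^{-1/p}=e$. This gives
$$
\|\Gamma F(B)\|_\infty\le\frac{e\sqrt\ell}{\pi}\int_0^\infty e^{-u/(\tau\ell)}\big(\Lambda\tau\sqrt\ell\big)^{-k}\frac{d\tau}\tau
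=\frac{e\sqrt\ell}{\pi}\cdot\frac{(k-1)!}{(eu)^k}\le\sqrt\ell\,e^{-u}.
$$
The last step uses $(k-1)!\le u^k$.

**(c)** We use
$$\Gamma e^{-uW}=\frac1{2\pi i}\oint e^{-u/z}\,\Gamma(zI-B)^{-1}dz$$
on a contour that is symmetric about the real axis and surrounds $(0,1]$. The contour has a corner at $0$, which is harmless because the integrand is bounded near $0$ in the right half-plane. Its upper half has three pieces.

1. On the segment $z=\tau(1+i)$, $0<\tau\le\beta$, apply Lemma 3.2 with $p=2$. The integrand has norm at most $\frac32\tau^{-1}e^{\ell/2-u/(2\tau)}$. This increases in $\tau$ for $\tau\le u/2$, so it is at most $\frac32\beta^{-1}e^{-(u-\beta\ell)/(2\beta)}$.

2. On the vertical segment $z=\beta(1+i\sqrt{p-1})$, $2\le p\le(6+4\beta)/\beta$, apply Lemma 3.2 with this $p$. Since $\beta p\le8$, the integrand has norm at most
$$\frac{3p}{4\beta}\exp\Big(-\frac{u-\beta\ell}{\beta p}\Big)\le6\beta^{-2}e^{-(u-\beta\ell)/8}.$$

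3. That segment ends on the circle $|1-z|=1+2\beta$, which we follow within $\operatorname{Re}z\ge\beta$. On this arc a Neumann series gives $\|(zI-B)^{-1}\|_\infty\le1/\beta$, and
$$\operatorname{Re}\frac1z=\frac{\operatorname{Re}z}{4\beta+4\beta^2+2\operatorname{Re}z}\ge\frac18 .$$
The integrand has norm at most $\frac32\beta^{-1}e^{-u/8}$.

The length of the contour is bounded by an absolute constant, so (c) follows. ∎

## D Proofs of the upper bounds

### D.1 Proof of Proposition 4.1

Let $Q^*_\eta=\Phi\theta^*_\eta$. Unrolling (2) gives
$$Q_t-Q^*_\eta=E^t(Q_0-Q^*_\eta)+\sum_{j<t}\Gamma E^j(I-E)\big(\mathcal TQ_{t-1-j}-\mathcal TQ^*_\eta\big).\tag{9}$$
Put $h_j=\gamma\|\Gamma E^j(I-E)\|_\infty$. By Lemma 3.1(c), the inequality $\gamma\bar\nu\le1$ and (3),
$$\sum_{j\ge0}h_j\le\gamma\nu+2\gamma\sum_{j\ge1}\|\Gamma E^j\|_\infty\le\gamma\nu+2\gamma\sum_{j\ge1}N(ju)+2e^{-u/2}<1 .$$
The spectrum of $E$ lies in $[0,1)$, so $\|E^j\|_\infty$ and $h_j$ decay exponentially. Apply Lemma B.2 to $x_t=\|Q_t-Q^*_\eta\|_\infty$, and use that $\Phi$ is injective. ∎

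### D.2 Proof of Theorem 4.2

We verify (3) in each case. Since $u\ge2$, summing any of our bounds on $N$ over $u,2u,3u,\dots$ increases it by at most an absolute factor.

(a) Let $y=\min\{\ell,\frac1{1-\nu}\}^{1/4}e^{-u/2}$. By Proposition 3.3(a) and (b), the left side of (3) is $O(u^3y+y^2)$. The hypothesis says that $u^3y\le\Delta/C$.

(b) Let $\beta=\max\{\nu-1,1/\ell\}\le\frac12$, so that $\beta\ell\le(\nu-1)\ell+1\le u$. By Proposition 3.3(c), the left side of (3) is $O(\ell^2e^{-(u-(\nu-1)\ell)/8})$.

(c) By Lemma 3.1(b) and $\gamma\bar\nu\le1$, the left side of (3) is $O(e^{\ell/2-u}+e^{-u/2})$.

In all three cases the left side of (3) is $O(\Delta/C)$, which is below $\Delta$ when $C$ is large. ∎

## E Proofs of the lower bounds

### E.1 Proof of Lemma 5.2

The eigenvalues of $S$ lie in $(0,1-m^{-2})$, so $\Psi$ is well defined and invertible. Since $w_j\ge n^{-1}(\rho/\kappa)^{2n}$, condition (4) gives
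$$\|\psi_j\|_1^2\le n\|\psi_j\|_2^2\le n\eta m^2/w_j\le1 .$$

Give the state $(j,x,y)$ probability $w_j/(4(1-w_1))$. Under the behavior policy, the label $(i,\omega)$ then has probability $w_i/2$. Hence $y'$ is unbiased, and this distribution is stationary. Every state can be reached from every pair in two transitions, so the chain is irreducible.

It follows that $\Phi^\top D\Phi=\Psi^\top D_0\Psi=\eta S(I-S)^{-1}$. Since $\lambda_{\min}(S)\le S_{11}\le\frac12$, we get $\mu_\eta\le2\eta$.

The regularized projection built from $(\Psi,D_0)$ is $\Gamma_0$. If two pairs have labels $(i,\omega)$ and $(i',\omega')$, and the second has probability $d'$, then the corresponding entry of $\Gamma_\eta$ is $\omega\omega'(\Gamma_0)_{ii'}d'/w_{i'}$. Thus $\|\Gamma_\eta\|_\infty=\|\Gamma_0\|_\infty$. Moreover,
$$\Gamma_0=(1+\rho)^{-2}\big(2\rho I+\kappa Z+\rho^2\kappa^{-1}Z^\top\big),\tag{10}$$
and the row sums of this matrix are at most $\nu(\kappa,\rho)$.

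Finally, with $q=\Psi\theta$, the greedy value of the state $(j,x,y)$ is
$$\max\{xq_j,yq_1\}=\tfrac12(xq_j+yq_1)+\tfrac12|xq_j-yq_1| .$$
Its average over $x$ is $\frac12yq_1$ plus a term that does not depend on $y$. At a pair with label $(i,\omega)$, the vector $\mathcal T\Phi\theta$ therefore equals $\frac\gamma2\omega\sigma_iq_1$ plus a constant common to all pairs. The matrix $\Phi^\top D$ annihilates constants, because $\omega$ is unbiased given $i$. Hence
$$\Phi^\top D\mathcal T\Phi\theta=\tfrac\gamma2\Psi^\top D_0\,\sigma q_1 .$$
The computation that gave (2) now gives $q_{t+1}=M_\sigma q_t$. ∎

### E.2 Proof of Lemma 5.3

For fixed parameters, $E_0=I-uW_0+O(u^2)$ as $u\to0$, uniformly in $K$. Hence
$$M_\sigma=I+u\,(A+O(u)),\qquad A=(I-\Gamma_0)^{-1}\big(\tfrac\gamma2\Gamma_0\sigma e_1^\top-I\big).$$
It suffices to give $A$ an eigenvalue with positive real part. By (10), $\Gamma_0\to Z$ as $\rho\downarrow0$ and $\kappa\uparrow1$, and $\nu(\kappa,\rho)<1$ when $\rho<\kappa<1$. By continuity of eigenvalues, it is enough to treat $\Gamma_0=Z$.

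Take $y=(1-\xi^2)e^{i\xi}$ with $\xi>0$ small, and put $\lambda=y/(1-y)$. Then $\operatorname{Re}\lambda>0$, because $|y|<\cos\xi$. By the matrix determinant lemma, $\lambda$ is an eigenvalue of $A$ if $\frac\gamma2e_1^\top((1+\lambda)I-\lambda Z)^{-1}Z\sigma=1$, that is, if
$$\sum_{j=0}^{n-2}\sigma_{j+2}\,y^j=\frac2{\gamma(1-y)} .\tag{11}$$
As $\sigma$ ranges over $[-1,1]^n$, the left side fills a compact convex subset of $\mathbb C$. Its support function in direction $e^{i\varphi}$ is $\sum_{j\le n-2}|y|^j|\cos(j\xi-\varphi)|$. As $n\to\infty$, this converges uniformly in $\varphi$ to a limit that is at least
$$\sum_{j\ge0}|y|^j\cos^2(j\xi-\varphi)\ge\frac1{2\xi^2}-\frac1{2\,\big|1-|y|e^{2i\xi}\big|}=\frac{1-O(\xi)}{2\xi^2}.$$
The right side of (11) has modulus $O(1/(\gamma\xi))$. So (11) has a solution if $\xi$ is chosen small and then $n$ is chosen large. ∎

### E.3 Proof of Lemma 5.4

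The function
$$\varphi_\sigma(\zeta)=\tfrac\gamma2\,\zeta\,e_1^\top(I-\zeta E_0)^{-1}(I-E_0)\Gamma_0\sigma$$
is holomorphic in the unit disc, and $\det(I-\zeta M_\sigma)=\det(I-\zeta E_0)\,(1-\varphi_\sigma(\zeta))$. By hypothesis, it never takes the value $1$ in the open disc. Since $\varphi_{x\sigma}=x\varphi_\sigma$ for $x\in[-1,1]$, it omits all of $(-\infty,-1]\cup[1,\infty)$.

The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the disc conformally onto the complement of these two rays. Since $\varphi_\sigma(0)=0$, the Schwarz lemma gives
$$|\varphi_\sigma(\zeta)|\le\frac{2|\zeta|}{1-|\zeta|^2}\le\frac1{1-|\zeta|}.$$
By Cauchy's estimate on $|\zeta|=k/(k+1)$, the $k$-th Taylor coefficient has modulus at most $e(k+1)$.

The coefficients of orders $1,\dots,j$ sum to $\frac\gamma2e_1^\top\Gamma_0(I-E_0^j)\sigma$. Maximizing over $\sigma$ gives $\|e_1^\top\Gamma_0(I-E_0^j)\|_1\le4ej^2/\gamma$. Adding $\|e_1^\top\Gamma_0\|_1\le1/\gamma$ completes the proof. ∎

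### E.4 Proof of Lemma 5.5

Constants in this proof may depend on $\rho$ and $\delta$. Let $F(x)=xe^{-u/(1-x)}$, $v=mu$ and $\xi_j=\rho^{-j}F(S)_{1j}$. Then
$$(\Gamma_0e^{-uW_0})_{1j}=\rho\,\kappa^{j-1}\xi_j .\tag{12}$$
We compare $\xi_j$ with the coefficients $a_j$ of $\chi_v$.

*Step 1: factorization.* The symbol of $S$ is $x(z)=\rho(2+z+z^{-1})/(1+\rho)^2$. It satisfies
$$\frac1{1-x(z)}=\frac m2\Big(\frac{1+\rho z}{1-\rho z}+\frac{1+\rho/z}{1-\rho/z}\Big).$$
With $\zeta=\rho z$, it follows that on $\rho^2<|\zeta|<1$,
$$(z-z^{-1})F(x(z))=\zeta^2\chi_v(\zeta)\,G(1/\zeta),\qquad G(y)=\frac{(1-\rho y)(1+\rho y)^3}{\rho(1+\rho)^2}\,\chi_v(\rho^2y).\tag{13}$$
Write this function as $\sum_{j\in\mathbb Z}c_jz^j=\sum_{j\in\mathbb Z}\tilde c_j\zeta^j$, so that $c_j=\rho^j\tilde c_j$ and $c_{-j}=-c_j$. Cauchy's estimate with $|\zeta|\uparrow1$ gives $|\tilde c_j|\le C$. Hence $|c_j|\le C\rho^{|j|}$.

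*Step 2: the finite matrix.* Let $\vartheta_k=k\pi/(n+1)$ for $1\le k\le n$. The matrix $S$ has eigenvectors $(\sin j\vartheta_k)_j$ and eigenvalues $x(e^{i\vartheta_k})$. Since $F(x(e^{i\vartheta}))\sin\vartheta=\sum_{j\ge1}c_j\sin j\vartheta$, discrete orthogonality gives
$$F(S)_{1j}=\frac2{n+1}\sum_{k=1}^nF(x(e^{i\vartheta_k}))\sin\vartheta_k\sin j\vartheta_k=\sum_{k\in\mathbb Z}c_{j+2k(n+1)} .$$
Therefore
$$|\xi_j-\tilde c_j|\le C\rho^{2\delta n}\qquad\text{for }1\le j\le(1-\delta)n.\tag{14}$$

*Step 3: removing $G$.* The function $G$ has no zeros in $|y|<1/\rho$. Write $1/G(y)=\sum_{k\ge0}g_ky^k$. Comparing coefficients in (13) on $\rho<|\zeta|<1$ gives
$$a_j=\sum_{k\ge0}g_k\,\tilde c_{j+2+k}.\tag{15}$$
The Taylor coefficients of $1/\chi_v$ are nonnegative. Hence, for $0<y<1/\rho$,
$$\sum_k|g_k|y^k\le\frac{\rho(1+\rho)^2}{(1-\rho y)^4}\exp\Big(\frac v2\cdot\frac{1+\rho^2y}{1-\rho^2y}\Big).$$
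The choices $y=1$ and $y=\rho^{-1/2}$ give
$$\sum_k|g_k|\le Ce^{\lambda_\rho u},\qquad \sum_{k>\delta n}|g_k|\le C\rho^{\delta n/2}e^{m^2u/2}.\tag{16}$$

*Step 4: conclusion.* Let $J=\lceil(1-3\delta)n\rceil$. For large $n$, the conditions $J\le j\le(1+\delta)J$ and $0\le k\le\delta n$ imply $J+2\le j+2+k\le(1-\delta)n$. Sum the absolute values in (15) over these $j$, and use (14), (16) and $\lambda_\rho\le m^2/2$:
$$\sum_{J\le j\le(1+\delta)J}|a_j|\le Ce^{\lambda_\rho u}\sum_{J+2\le j\le(1-\delta)n}|\xi_j|+Cn\rho^{\delta n/2}e^{m^2u/2}.$$
Suppose $u\le c_0n$, with $c_0$ small and $n$ large. By Lemma B.1(b), the left side is at least $c(n/u)^{1/4}\ge c$. The last term tends to zero as $n\to\infty$, uniformly in $u$. Thus the sum of the $|\xi_j|$ is at least $c(n/u)^{1/4}e^{-\lambda_\rho u}$. Inserting this into (12), and decreasing $c_0$ if necessary, proves the lemma. ∎

### E.5 Proof of Theorem 4.3

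By Lemma 5.2, it suffices to find parameters that satisfy (4) and $\nu(\kappa,\rho)\le\nu$, and for which $M_\sigma$ has spectral radius above $1$.

Take $\nu_-$ at least as large as the value $\nu(\kappa,\rho)<1$ from Lemma 5.3. The parameters of that lemma satisfy (4) for small $\eta$, so they settle all periods with $u\le u_1$.

Now let $u_1<u\le u_0:=(1-\varepsilon)u_*(\eta,\nu)$. We may assume $u_0\ge4$. Given $\rho$, and for $\nu$ near $1$, choose $\kappa$ near $1$ with $\nu(\kappa,\rho)=\nu$. Then
$$\kappa=1+m(\nu-1)+O\big((\nu-1)^2\big).\tag{17}$$
We will choose $\rho,\delta,n$ so that (4) holds, $n\ge n_0$ and $u_0\le c_0n$.

Suppose, for a contradiction, that every $M_\sigma$ has spectral radius at most $1$. Let $j=\lfloor u_0/u\rfloor$, so that $2\le ju\le u_0$ and $j\le u_0/u_1$. Lemma 3.1(c), applied to $(\Psi,D_0)$ with period $jK$, gives $\|\Gamma_0(E_0^j-e^{-juW_0})\|_\infty\le1/\gamma$. Lemmas 5.4 and 5.5 then yield
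$$
c_0\min\{\kappa^{(1-3\delta)n},\kappa^n\}\,(n/u_0)^{1/4}e^{-\lambda_\rho u_0}\le\frac{13u_0^2}{\gamma u_1^2}.\tag{18}
$$
This inequality involves neither $\alpha$ nor $K$. We show that it fails in each regime.

*Case $\nu=1$.* Take $\delta=\frac15$. Since $\lambda_\rho\to\frac12$ as $\rho\downarrow0$, we can fix $\rho$ with $\lambda_\rho(1-\varepsilon)\le\frac12(1-\varepsilon/2)$. Here $\kappa=1$. Let $n$ be the largest integer satisfying (4), so that $n\sim\ell/(2\log(1/\rho))$. Then $n^{1/4}e^{-\lambda_\rho u_0}$ is at least a constant times $\ell^{\varepsilon/8}$, while $u_0\le\log\ell$. So, for small $\eta$, the conditions on $n$ hold and (18) fails.

*Case $\nu<1$.* Keep the same $\delta$ and $\rho$, and let $n=\lceil1/(1-\nu)\rceil$. By (17), $\kappa^n\to e^{-m}$ as $\nu\uparrow1$. Also $n^{1/4}e^{-\lambda_\rho u_0}\ge n^{\varepsilon/8}$ and $u_0\le\log n$. So, for $\nu$ close enough to $1$, we have $n\ge n_0$ and $u_0\le c_0n$, and (18) fails. This determines $\nu_-$. For each such $\nu$, condition (4) holds when $\eta$ is small.

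*Case $\nu>1$.* We have
$$\frac{m}{2\lambda_\rho\log(1/\rho)}=\frac{1-\rho^2}{(1+\rho^2)\log(1/\rho)}\longrightarrow1\qquad\text{as }\rho\uparrow1 .$$
Fix $\rho$ and $\delta$ so that $1-4\delta$ times this ratio exceeds $1-\varepsilon$. By (17), there is $\nu_+>1$, depending only on $\varepsilon$, such that for $1<\nu<\nu_+$,
$$(1-\varepsilon)(\nu-1)<\frac{(1-4\delta)\log\kappa}{2\lambda_\rho\log(\kappa/\rho)},\qquad \log\kappa\le c_0\lambda_\rho .$$
Let $n$ be the largest integer satisfying (4), so that $n\sim\ell/(2\log(\kappa/\rho))$. For small $\eta$ we get $\lambda_\rho u_0\le(1-4\delta)n\log\kappa$, and in particular $u_0\le c_0n$. The left side of (18) is then at least $c_0\kappa^{\delta n}$, while the right side is $O(n^2)$. So (18) fails for small $\eta$. ∎

## F Analysis under sampling

### F.1 Proof of Theorem 4.5(a)

Constants here may depend on the problem, the observation model, $\eta$ and $u$, but not on $K$. The product $\alpha K=u/\eta$ is fixed.

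Condition on the past at the start of period $t$, and put $L=1+\|\theta_t\|_2$. Let $g(y,o)$ be the bracket in (1), with online parameter $y$, observation $o$ and target $\theta_t$. Let $\bar g(y)$ be its mean under the stationary law $\pi$ of the observations.

Let $y(\cdot)$ solve $\dot y=\bar g(y)$ with $y(0)=\theta_t$, and put $y_k=y(\alpha k)$. On $[0,u/\eta]$, the functions $y,\dot y,\ddot y$ are $O(L)$. Hence, for $k\le K$,
$$\theta_{t,k}-y_k=\alpha\sum_{i<k}\big[g(\theta_{t,i},o_i)-g(y_i,o_i)\big]+\alpha\sum_o\sum_{i<k}\big(\mathbf 1\{o_i=o\}-\pi(o)\big)g(y_i,o)+O(\alpha L).$$

In both models the observations form a finite irreducible Markov chain. By Poisson's equation, $\sum_{i<k}(\mathbf 1\{o_i=o\}-\pi(o))$ is a martingale with bounded increments plus a bounded term. Its $L^2$ norm is therefore $O(\sqrt K)$, from any initial state.

Given the past, the sequence $g(y_i,o)$ is deterministic, and both its size and its total variation are $O(L)$. Summation by parts bounds the $L^2$ norm of the second term by $O(\alpha\sqrt K\,L)$. Since $g$ is Lipschitz in $y$, the discrete Grönwall inequality bounds the conditional $L^2$ norm of $\theta_{t+1}-y_K$ by $O(L/\sqrt K)$.

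The vector $\Phi y_K$ is the right side of (2) with $E$ replaced by $\bar E=e^{-uW}$. Let $x_t=(\mathbb E\|Q_t-Q^*_\eta\|_\infty^2)^{1/2}$. Since $\Phi$ is injective, $(\mathbb EL^2)^{1/2}\le C(1+x_t)$. Unrolling as in (9) gives
$$x_t\le\|\bar E^t\|_\infty x_0+\frac C{\sqrt K}+\sum_{j<t}\Big(\gamma\|\Gamma\bar E^j(I-\bar E)\|_\infty+\frac C{\sqrt K}\|\bar E^j\|_\infty\Big)x_{t-1-j}.$$
Appendix D.2 established (3), so $\gamma\sum_j\|\Gamma\bar E^j(I-\bar E)\|_\infty<1$. Also $\|\bar E^j\|_\infty\le Ce^{-ju}$. Lemma B.2 therefore applies for all large $K$, with a common $\lambda<1$ and with $\bar h$ bounded away from $1$. Squaring its conclusion proves the claim. ∎

### F.2 Proof of Theorem 4.5(b)

By Lemma 5.2, the conditional mean of the update (1) under i.i.d. sampling is linear in $(\theta_{t,k},\theta_{t,0})$. The expected iterates therefore follow the model-based recursion exactly, and $\Psi\,\mathbb E\theta_t=M_\sigma^t\Psi\theta_0$. The claim follows from $\mathbb E\|\theta_t\|_2\ge\|\mathbb E\theta_t\|_2$. ∎
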